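# Ideal Paraconsistency with Replacement and Double Negation: Maximal Extensions of RCbr

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logics **RCbr** and **RCie**, introduced by Coniglio, Figallo and Testa for paraconsistent belief revision, combine replacement with excluded middle and both laws of double negation. We ask whether they can be strengthened, keeping replacement, to *ideal* paraconsistent logics: logics that are maximal relative to classical logic and have no proper finitary paraconsistent extension. We show that the model of half-lines of integers, originally used only to establish paraconsistency, determines such a logic. This logic is coNP-complete and is axiomatized over **RCbr** by four schemas. It also has a finite Hilbert calculus whose only rule is modus ponens. We then prove that any finitely many non-theorems of **RCbr**, or of **RCie**, remain unprovable in continuum many ideal extensions of that logic with replacement. Hence an inference with finitely many premises holds in either logic exactly when it holds in all such extensions.

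## 1 Introduction

The *Logics of Formal Inconsistency* (**LFI**s) give up the principle of explosion while trying to keep as much classical reasoning as possible. Arieli, Avron and Zamansky [1] made this aim precise in their notion of an *ideal* paraconsistent logic. Adding any missing classical tautology to such a logic, as a schema, yields classical logic, and adding any missing finitary rule destroys paraconsistency. Large families of finite-valued ideal logics are known [1, 4].

A second classical feature that one would like to keep is *replacement* of equivalent formulas, also called self-extensionality. The most familiar ideal logics lack it, since no three-valued paraconsistent logic with an implication is self-extensional [2]. Carnielli, Coniglio and Fuenmayor [3] developed **LFI**s with replacement, together with their semantics of Boolean algebras with **LFI** operators (BALFIs). Motivated by belief revision, Coniglio, Figallo and Testa [5] required in addition that $\alpha$ and $\neg\neg\alpha$ be equivalent. They proved that the resulting logics **RCbr** and **RCie** are paraconsistent by means of a BALFI on $\wp(\mathbb Z)$ whose inconsistent values are the half-lines.

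How close to classical logic can one get under these requirements? The closest earlier work is by Coniglio and Mallea [6], who determine which pairs among fourteen standard axioms preserve paraconsistency under replacement. They also show that the two double negation laws together admit no finite paraconsistent BALFI. The finite-valued constructions of [1, 4] are therefore unavailable here.

This paper gives two answers. First, the half-line model is already as close to classical logic as possible: its logic is ideal (Theorem 3.2). We axiomatize that logic, using the fact that wherever a contradiction holds in the model, a single formula can test whether a proposition holds everywhere (Theorem 3.5 and Corollary 3.6).

Second, ideality forces no further law. Every finite set of non-theorems of **RCbr** or **RCie** is refuted in continuum many of its ideal extensions with replacement (Theorem 4.1). This applies in particular to the principles of iterated consistency that [5] needs to avoid.

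## 2 Formal Background

Formulas are built from denumerably many variables with $\wedge,\vee,\to,\neg,\circ$. A *logic* is a structural and **finitary** Tarskian consequence relation on these formulas. It is *paraconsistent* if $p,\neg p\nvdash q$.

The logic **Cbr** has modus ponens (MP), the nine schemas of positive classical logic listed in [5], and the five schemas

$$\alpha\vee\neg\alpha,\qquad \circ\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad \circ\alpha\vee(\alpha\wedge\neg\alpha),$$
$$\alpha\to\neg\neg\alpha,\qquad \neg\neg\alpha\to\alpha .$$

Adding $\neg{\circ}\alpha\to(\alpha\wedge\neg\alpha)$ gives **Cie**. Adding $\circ\alpha$ gives classical logic in this signature. We use the abbreviations

$${\sim}\alpha:=\neg\alpha\wedge\circ\alpha,\qquad \bullet\alpha:=\alpha\wedge\neg\alpha,\qquad \Diamond\alpha:=\neg{\sim}\alpha .$$

An *axiomatic extension* of **Cbr** is obtained by adding any set of schemas, with MP as the only rule. It satisfies the deduction theorem. It is self-extensional exactly when its set of theorems is closed under

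$$(E_\neg)\qquad \alpha\leftrightarrow\beta\ \ /\ \ \neg\alpha\leftrightarrow\neg\beta$$

(see [5, Remarks 3.10]). **RCbr** and **RCie** are the least self-extensional axiomatic extensions of **Cbr** and **Cie**.

In this paper, *BALFI* means BALFI for **RCbr**. This is a Boolean algebra, with complement $-$, together with an operation $\neg$ such that

$$x\vee\neg x=1,\qquad\neg\neg x=x .$$

One puts $\circ x=-{\bullet}x$, so that ${\sim}x=-x$. An element $x$ is *consistent* if $\bullet x=0$, or equivalently if $\neg x=-x$. A BALFI is a model of **RCie** exactly when every $\bullet x$ is consistent. The Lindenbaum–Tarski algebra of a self-extensional axiomatic extension of **Cbr** is a BALFI validating exactly the theorems of that extension [3, 5].

The formulas that always take the value $1$ in a BALFI $\mathcal B$ are the theorems of a self-extensional axiomatic extension $L(\mathcal B)$ of **Cbr**. It is paraconsistent exactly when $\mathcal B$ has an inconsistent element.

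The following elementary facts are essentially contained in [5, Section 4] and [6].

**Lemma 2.1.** *In every BALFI:*

1. *$\{0,1\}$ is a subalgebra, with $\neg0=1$ and $\neg1=0$.*
2. *The elements $x$, $-x$ and $\neg x$ are all consistent or all inconsistent.*
3. *$\Diamond$ is a bijection with inverse $x\mapsto-\neg x$. If $x$ is inconsistent, then $(\Diamond^ix)_{i\in\mathbb Z}$ is strictly increasing.*

**Proof.** Item (1) follows from $0\vee\neg0=1$. For (2), note that $\neg x=-x$ iff $\neg(-x)=x$, and that $\bullet\neg x=\bullet x$. For (3), $\Diamond$ is the composite of two involutions. From $-x\vee\neg(-x)=1$ we get $x\le\Diamond x$, with equality exactly when $x$ is consistent. Now apply (2). ∎

In particular, no paraconsistent self-extensional axiomatic extension of **Cbr** is characterized by a finite matrix, since the formulas $\Diamond^ip$ are pairwise non-equivalent in it.

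We now state the notion of [1] for our signature.

**Definition 2.2.** Let $L$ be a paraconsistent sublogic of classical logic with the deduction theorem. It is *ideal* if:

- **(M1)** adding to $L$, as a schema, any classical tautology that it does not prove yields classical logic;
- **(M2)** no logic properly extending $L$ is paraconsistent.

The extensions in (M1) and (M2) are not required to satisfy replacement.

Maximality proofs for finite matrices usually define all truth-values from a non-classical one; see [1] and [4, Theorem 1]. We need the following form of that idea.

**Proposition 2.3.** *Let $\mathcal B$ be a BALFI with an inconsistent element. Then $L(\mathcal B)$ is ideal if and only if:*

**(U)** *for each formula $\psi(p_1,\dots,p_n)$ that takes a non-zero value in $\mathcal B$, there are one-variable formulas $t_1,\dots,t_n$ such that*
$$\bullet a\le\psi(t_1(a),\dots,t_n(a))\quad\text{for all }a\in\mathcal B .$$

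**Proof.** Write $\vdash$ for consequence in $L(\mathcal B)$. This logic is contained in classical logic by Lemma 2.1(1). The conclusion of (U) says that $p,\neg p\vdash\sigma\psi$ for some substitution $\sigma$. Indeed, any other variables in $\sigma\psi$ can be replaced by $p$.

Assume (U). If $\nvdash\varphi$, then $p,\neg p\vdash{\sim}\sigma\varphi$ for some $\sigma$, and so $\sigma\varphi\vdash\circ p$. This proves (M1).

For (M2), let $\vdash'$ be a proper extension. Choose a finite $\Gamma$ and a formula $\varphi$ with $\Gamma\vdash'\varphi$ and $\Gamma\nvdash\varphi$. Apply (U) to $\bigwedge\Gamma\wedge{\sim}\varphi$. From $p,\neg p$ we derive $\sigma\Gamma$ and ${\sim}\sigma\varphi$. In $\vdash'$ we also derive $\sigma\varphi$, and hence every formula.

Conversely, assume (M2), and let $\psi$ take a non-zero value. Adding the rule $\psi/q$, with $q$ a new variable, gives a proper extension, which is therefore not paraconsistent. So the non-trivial theory generated by $p,\neg p$ in $L(\mathcal B)$ is not closed under this rule. It must contain an instance of $\psi$. ∎

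## 3 An ideal LFI determined by half-lines

A *half-line with endpoint $n$* is one of the two subsets $(-\infty,n]$ and $[n,\infty)$ of $\mathbb Z$. Let $\mathcal Z$ be the BALFI of [5, Proposition 3.11]. Its Boolean algebra is $\wp(\mathbb Z)$. Its negation exchanges the two half-lines with each endpoint, and is complementation on all other sets.

Thus $\bullet X=\{n\}$ if $X$ is a half-line with endpoint $n$, and $\bullet X=\emptyset$ otherwise. The logic $\mathbf H:=L(\mathcal Z)$ is a paraconsistent self-extensional extension of **RCie**.

**Lemma 3.1.** *Suppose that $\psi$ has $s$ subformulas and takes a non-empty value in $\mathcal Z$. Then, for some $r\le3s+1$, it does so under a valuation in which the characteristic function of each variable is constant on $(-\infty,1]$ and on $[r,\infty)$.*

**Proof.** Let $v(\psi)\ne\emptyset$. Form a set $T\subseteq\mathbb Z$ from one point of $v(\psi)$ and the following points, for each value $X$ of a subformula.

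- If $X$ is a half-line with endpoint $m$, take $m-1,m,m+1$.
- If $X$ is not a half-line, $\emptyset$ or $\mathbb Z$, take three points at which membership in $X$ alternates. They exist because its characteristic function is not monotone.

Write $T=\{m_1<\dots<m_r\}$. Put $g(i)=m_i$ for $1\le i\le r$, and extend $g$ to $\mathbb Z$ by the value $m_1$ on the left and $m_r$ on the right. Then $f(X)=g^{-1}(X)$ is a Boolean homomorphism.

In the first case above, $m=m_j$ with $1<j<r$, and $f$ sends the two half-lines with endpoint $m$ to those with endpoint $j$. For every other value $X$ of a subformula, $f(X)$ is not a half-line. So $f(\neg X)=\neg f(X)$ for all values of subformulas, and the same follows for $\circ$. The valuation $p\mapsto f(v(p))$ therefore gives $\psi$ the non-empty value $f(v(\psi))$. ∎

**Theorem 3.2.** *The logic $\mathbf H$ is ideal, and its set of theorems is coNP-complete.*

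**Proof.** We verify (U). Let $\psi$ take a non-empty value. Choose $v$ as in Lemma 3.1 and a point $m\in v(\psi)$, and put $h=(-\infty,m]$. Then $\Diamond^ih=(-\infty,m+i]$ for all $i\in\mathbb Z$. Each $v(p_j)$ is a Boolean combination of these sets, so it equals $t_j(h)$ for a one-variable formula $t_j$. Hence

$$\bullet h=\{m\}\subseteq\psi(t_1(h),\dots,t_n(h)).$$

Translations and reflections of $\mathbb Z$ induce automorphisms of $\mathcal Z$, and these carry $h$ to every half-line. Thus $\bullet a\subseteq\psi(t_1(a),\dots,t_n(a))$ for every half-line $a$. For all other $a$ we have $\bullet a=\emptyset$. Proposition 2.3 now applies.

To certify that $\varphi$ is not a theorem, guess a valuation as in Lemma 3.1 for ${\sim}\varphi$. Each connective enlarges the interval to be inspected by at most one point at each end, so evaluation takes polynomial time. For hardness, a formula built with $\wedge,\vee,\to$ and the falsum ${\sim}(q\to q)$ is valid in $\mathcal Z$ exactly when it is a classical tautology. ∎

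The axiomatization of $\mathbf H$ rests on the following derived connective:

$$[\alpha]\beta:=\bullet(\alpha\wedge\beta)\wedge\bullet(\beta\to\alpha).$$

Note that $[\alpha]\beta\to\beta$ is already a theorem of **Cbr**. At a point where $\alpha$ is contradictory, $[\alpha]$ acts as the universal modality of modal logic.

**Lemma 3.3.** *In $\mathcal Z$, $[X]Y=\bullet X$ if $Y=\mathbb Z$, and $[X]Y=\emptyset$ otherwise.*

**Proof.** The first assertion is immediate. Suppose that $n\in[X]Y$. Then $X\cap Y$ and $X\cup-Y$ are half-lines with endpoint $n$. The first is contained in the second, so they are equal. This gives $-Y\subseteq Y$, that is, $Y=\mathbb Z$. ∎

Consider the following schemas, where $i,j$ range over $\{1,2,3\}$:

- **(H1)** $[\alpha](\beta\to\gamma)\to([\alpha]\beta\to[\alpha]\gamma)$
- **(H2)** $[\alpha](\beta\leftrightarrow\gamma)\to[\alpha](\neg\beta\leftrightarrow\neg\gamma)$
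- **(H3)** $\bullet\alpha\to\big([\alpha](\bullet\beta\to\gamma)\vee[\alpha](\bullet\beta\to{\sim}\gamma)\big)$
- **(H4)** $\bullet\alpha\to\big(\bigvee_i[\alpha]{\circ}\beta_i\vee\bigvee_{i\ne j}[\alpha](\beta_i\to\beta_j)\big)$

By Lemma 3.3, all four are valid in $\mathcal Z$. For (H3), use that $\bullet X$ has at most one point. For (H4), use that among three half-lines two have the same direction. The next lemma shows that these two properties capture the model.

**Lemma 3.4.** *Let $\mathcal B$ be a BALFI such that*

- *(a) $\bullet x$ is an atom whenever $x$ is inconsistent;*
- *(b) among any three inconsistent elements, two are comparable.*

*Then every formula that takes a non-zero value in $\mathcal B$ takes a non-empty value in $\mathcal Z$.*

**Proof.** Inconsistent elements differ from $0$ and $1$. So two of them are incomparable if their meet is $0$ or their join is $1$.

We first show that comparability is transitive on inconsistent elements. Let $x$ and $y$ be comparable with $z$. We may assume that both lie below $z$ or both lie above it. In either case $-z$ is incomparable with both, so (b) makes $x$ and $y$ comparable.

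By (b), this equivalence relation has at most two classes, and $x,-x$ always lie in different classes. Thus the inconsistent elements form a chain $\Lambda$, possibly empty, together with the chain of complements of its members. No element of one chain is comparable with an element of the other.

Let $v(\psi)\neq0$. Let $B$ be the finite Boolean subalgebra generated by the values of the subformulas of $\psi$ and their negations. Write $B\cap\Lambda=\{\ell_1<\dots<\ell_m\}$, and put $\ell_0=0$ and $\ell_{m+1}=1$.

For $0\le j\le m$, let $u_j$ be a word listing once each atom of $B$ below $\ell_{j+1}\wedge-\ell_j$. Put $w_j=u_j$ if $u_j$ has one letter, and $w_j=u_ju_j$ otherwise. Extend $w_0w_1\cdots w_m$ to a sequence $(g(i))_{i\in\mathbb Z}$ by repeating its first letter to the left and its last letter to the right. Then

$$f(x)=\{i\in\mathbb Z: g(i)\le x\}$$

is a Boolean embedding of $B$ into $\wp(\mathbb Z)$.

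Each of $f(\ell_1),\dots,f(\ell_m)$ has the form $(-\infty,i]$. Conversely, if $f(x)=(-\infty,i]$, then no letter occurs on both sides of the cut after position $i$. Every cut inside a word $u_ju_j$, or in one of the constant tails, separates two occurrences of a letter. So the cut lies between two consecutive words $w_j$, and $x\in\{\ell_1,\dots,\ell_m\}$. Taking complements, we see that $f(x)$ is a half-line exactly when $x$ is inconsistent.

We claim that $f(\neg x)=\neg f(x)$ whenever $x,\neg x\in B$. For consistent $x$, this follows from the preceding paragraph.

If $x=\ell_j\in\Lambda$, then $-\neg x$ is inconsistent and lies below $x$, so it belongs to $B\cap\Lambda$. It differs from $x$ by the atom $\bullet x$. Hence $-\neg x=\ell_{j-1}$, and $w_{j-1}$ has one letter. Writing $f(x)=(-\infty,i]$, we obtain $f(\neg x)=[i,\infty)$.

If $-x\in\Lambda$, then $\neg x\in\Lambda$, because $x\vee\neg x=1$. Apply the previous case to $\neg x$ and use double negation.

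By the claim, the valuation $p\mapsto f(v(p))$ on the variables of $\psi$ gives it the value $f(v(\psi))\ne\emptyset$. ∎

**Theorem 3.5 (Soundness and completeness).** *The calculus obtained from $\mathbf{RCbr}$ by adding (H1)–(H4), with $(E_\neg)$ applicable to all theorems, axiomatizes $\mathbf H$.*

**Proof.** Soundness was checked above. Let $\varphi$ be unprovable. In the Lindenbaum–Tarski algebra $\mathcal F$ of the calculus, choose an ultrafilter $W$ omitting the class of $\varphi$.

*Case 1: $W$ contains no element $\bullet x$.* Then $\neg x\in W$ iff $x\notin W$. So $W$ determines a homomorphism onto the subalgebra $\{\emptyset,\mathbb Z\}$ of $\mathcal Z$, and this refutes $\varphi$.

*Case 2: $\bullet h\in W$ for some $h$.* Put $G=\{x:[h]x\in W\}$. Since $[h]1=\bullet h$, we have $1\in G$. By (H1), $G$ is closed under MP, so it is a Boolean filter. By (H2), the associated congruence respects $\neg$. Thus $\mathcal F/G$ is a BALFI. It refutes $\varphi$, because $[h]x\le x$ implies $G\subseteq W$.

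Since $W$ is prime, (H3) gives $\bullet y\le z$ or $\bullet y\le-z$ for all $y,z\in\mathcal F/G$. This is condition (a) of Lemma 3.4. In the same way, (H4) gives condition (b). Applying that lemma to ${\sim}\varphi$ shows that $\mathcal Z$ refutes $\varphi$. ∎

The global rule can be eliminated. We adapt the familiar modal device of replacing necessitation by necessitated axioms. Consider

- **(H5)** $[\alpha]\beta\to[\alpha](\bullet\gamma\to[\gamma]\beta)$.

**Corollary 3.6.** *Let $S$ consist of the schemas of $\mathbf{Cbr}$ and (H1)–(H5). Then $\mathbf H$ is axiomatized, with MP as the only rule, by $S$ together with the schemas $\bullet\theta\to[\theta]\delta$, where $\delta\in S$ and $\theta$ is a new schematic letter.*

**Proof.** All these schemas are valid by Lemma 3.3. By Theorem 3.5, it suffices to show that the theorems of the new calculus are closed under $(E_\neg)$.

We first show, by induction on derivations, that $\vdash\delta$ implies $\vdash\bullet\theta\to[\theta]\delta$ for every $\theta$. If $\delta$ is an instance of $S$, the conclusion is an axiom. If $\delta$ is an additional axiom $\bullet\gamma\to[\gamma]\delta'$, use the axiom $\bullet\theta\to[\theta]\delta'$ and (H5). The step for MP follows from (H1).

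Now let $\vdash\beta\leftrightarrow\gamma$. Taking $\theta=\beta$ and using (H2), we obtain $\vdash\bullet\beta\to(\neg\beta\leftrightarrow\neg\gamma)$. The premises $\neg\beta,\gamma$ yield $\bullet\beta$, and hence $\neg\gamma$. By excluded middle, $\vdash\neg\beta\to\neg\gamma$. The converse implication is symmetric. ∎

## 4 Ideal countermodels using partial BALFIs

The logic $\mathbf H$ proves $\circ{\circ}\alpha$, which [5] has reasons to avoid. This section shows that ideality forces neither this law nor any other non-theorem of **RCbr**.

**Theorem 4.1.** *Let $L$ be $\mathbf{RCbr}$ or $\mathbf{RCie}$, and let $\Phi$ be a finite set of non-theorems of $L$. There are exactly $2^{\aleph_0}$ ideal self-extensional axiomatic extensions of $L$ that prove no member of $\Phi$.*

We build a BALFI satisfying (U) by finite approximations. Once a formula $\psi$ has taken a non-zero value, we copy the approximation responsible for this, placing the copy so that the value of $\psi$ covers a given $\bullet a$. We then make the copied arguments of $\psi$ definable from $a$. To do so, we store them in the negations of elements reserved for this purpose, called pointers.

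In this section formulas are treated as terms in the Boolean operations, $0$, $1$ and $\neg$. The two languages are intertranslatable over BALFIs. We write $+$ for symmetric difference and $\pm x$ for either of $x,-x$. Fix a countable atomless Boolean algebra $\mathcal A$.

**Definition 4.2.** A *partial BALFI* $C=(B,D,\neg)$ consists of a finite Boolean subalgebra $B$ of $\mathcal A$, a set $\{0,1\}\subseteq D\subseteq B$, and an involution $\neg$ of $D$ satisfying $x\vee\neg x=1$. An element $x\in B$ is

- *marked* if $\bullet x$ or $\bullet(-x)$ is defined and non-zero;
- *free* if neither $x$ nor $-x$ belongs to $D$;
- a *cell* if it is non-zero and equals $\bullet y$ for some $y\in D$.

Terms have partially defined values in $C$, and these values persist when $C$ is extended. The partial map $\Diamond x=\neg(-x)$ is injective. If $\Diamond x=y$, then

$$x\le y,\qquad\Diamond(-y)=-x,\qquad \bullet y=\bullet(-x)=x+y .$$

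Here $x$ and $y$ are both marked if $x<y$, and are unmarked if $x=y$.

For $k\ge3$, define the terms

$$\pi_k(p)=p\vee\bullet\Diamond^kp,\qquad t_k(p)=\bullet\pi_k(p)\vee\bullet(-\pi_k(p)).$$

If $a$ is marked and $\Diamond^ka$ is defined, then $0<a<\Diamond a<\dots<\Diamond^ka<1$, and

$$\pi_k(a)=a+\Diamond^{k-1}a+\Diamond^ka. \tag{1}$$

We now fix the first approximation $C_0$. Since $L$ is paraconsistent, we may assume $\circ p\in\Phi$. In the Lindenbaum–Tarski algebra of $L$, let $D_0$ consist of $0$, $1$, the classes of the subterms of members of $\Phi$, and their negations. Let $B_0$ be the Boolean subalgebra generated by $D_0$, identified with a subalgebra of $\mathcal A$. In $C_0=(B_0,D_0,\neg)$, each member of $\Phi$ takes a value other than $1$.

Put $N=|B_0|\ge4$, and fix an infinite set $R$ of integers $\ge N$. A *pointer* of a partial BALFI is a defined value $\pi_k(a)$ with $a$ marked and $k\ge N$. Marked elements, cells and pointers all differ from $0$ and $1$.

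A *project* consists of a term $\psi(p_1,\dots,p_n)$, with $n\ge1$, and distinct indices $k_1,\dots,k_n\in R$. Different projects will have disjoint sets of indices. The project is *fulfilled at $a$* if all $t_{k_i}(a)$ are defined and non-zero, and

$$\bullet a\le\psi(t_{k_1}(a),\dots,t_{k_n}(a))$$

with both sides defined.

**Definition 4.3.** Given a finite list of projects, a partial BALFI is *admissible* if:

- **(A1)** pointers $\pi_k(a)$ and $\pi_l(b)$ with $(k,a)\ne(l,b)$ are neither equal nor complementary;
- **(A2)** whenever a pointer $x=\pi_k(a)$ is not free, either $k\notin R$ and $\neg x=-x$, or $k$ belongs to a project fulfilled at $a$;
- **(A3)** in case $L=\mathbf{RCie}$, no cell is marked, is a pointer, or is the complement of a pointer.

A *witness* for a project is an admissible $C'=(B',D',\neg)$ together with $b_1,\dots,b_n\in B'\setminus\{0,1\}$ such that $\psi(b_1,\dots,b_n)$ is defined and non-zero.

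Admissibility is invariant under isomorphism, and persists when projects are added to the list. By the choice of $N$, the structure $C_0$ has no pointers. If $L=\mathbf{RCie}$, its cells are consistent in the Lindenbaum–Tarski algebra, while its marked elements are inconsistent there. So $C_0$ is admissible.

**Lemma 4.4.** *Let $C$ be admissible.*

1. *If $z$ is marked, then $\Diamond z$ is defined in some admissible extension of $C$.*
2. *Suppose that $x$ is free, and that neither $x$ nor $-x$ is a pointer with index in $R$. Then setting $\neg x=-x$ and $\neg(-x)=x$ preserves admissibility.*

**Proof.** (1) Suppose that $-z\notin D$. Since $\mathcal A$ is atomless and $B$ is finite, there is $y\notin B$ with $z<y<1$. Adjoin $y$ to $B$, and let $\neg$ exchange $-z$ and $y$.

The newly marked elements are $\pm y$, and the only new cell is $y+z$. No element of $B$ ceases to be free. The new values of $\Diamond$ are $\Diamond z=y$ and $\Diamond(-y)=-z$. Since $\neg(-y)$ is undefined, $\Diamond y$ is undefined and $-y$ is not a value of $\Diamond$.

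Let $z_0=y>z_1=z>\dots>z_m$ be the maximal sequence with $\Diamond z_{i+1}=z_i$. By equation (1), the new pointers are exactly

$$\pi_k(z_k)=z_0+z_1+z_k,\qquad \pi_k(-z_0)=1+z_0+z_{k-1}+z_k\qquad(N\le k\le m).$$

Each of these, like $y$ and $y+z$, is the sum of $y$ and an element of $B$. So all of them lie outside $B$.

The elements $1,z_0,\dots,z_m$ form a strictly decreasing chain of non-zero elements, and hence are linearly independent with respect to $+$. As $k\ge3$, it follows that no two among $y$, $y+z$ and the new pointers are equal or complementary. In particular, the new pointers are free. Conditions (A1)–(A3) follow.

(2) No marked element, cell or pointer is created. If $x$ or $-x$ is a pointer, it satisfies the first alternative of (A2). ∎

The next lemma is the main step.

**Lemma 4.5.** *Let $C$ be admissible and let $a$ be marked. Any project in the list that has a witness is fulfilled at $a$ in some admissible extension of $C$.*

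**Proof.** Let the project be $\psi,k_1,\dots,k_n$, with witness $C',b_1,\dots,b_n$. Apply Lemma 4.4(1) to $-a$ and to $a,\Diamond a,\dots$. We may then assume that

$$e=\bullet a\qquad\text{and}\qquad x_i=\pi_{k_i}(a)\quad(1\le i\le n)$$

are defined. If the project is now fulfilled at $a$, we are done. Otherwise all $x_i$ are free, by (A2).

*Step 1: copying the witness.* Let $X$ be the set of atoms of $B$ below $-e$. It is non-empty, since $e\le a<1$. Let $Y$ be the set of atoms of $B'$, and choose $\eta_0\in Y$ below $\psi(b_1,\dots,b_n)$.

In $\mathcal A$, partition each $\xi\in X$ into non-zero pieces $c_{\xi\eta}$, one for each $\eta\in Y$. Define a Boolean embedding $f:B'\to\mathcal A$ by

$$f(\eta_0)=e\vee\bigvee_{\xi\in X}c_{\xi\eta_0},\qquad f(\eta)=\bigvee_{\xi\in X}c_{\xi\eta}\quad(\eta\ne\eta_0).$$

Let $B^+$ be the subalgebra generated by $B\cup f(B')$. For $u\in B^+$, call $\{(\xi,\eta):c_{\xi\eta}\le u\}$ the *trace* of $u$. Elements of $B$ have traces of the form $X'\times Y$, while $f(b)$ has trace $X\times\{\eta:\eta\le b\}$. Hence $B\cap f(B')=\{0,1\}$.

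The negation of $C$ and the negation transported from $C'$ therefore combine into a partial BALFI on $B^+$. Its marked elements, cells and pointers are those of its two parts. None of these is $0$ or $1$, so the combined structure is admissible and the $x_i$ are still free. With $d_i=f(b_i)$, we have

$$e\le\psi(d_1,\dots,d_n). \tag{2}$$

*Step 2: finding unused elements.* Put $K=\max_i k_i$. The cell $\bullet\Diamond^{k_i}a$ lies below $-e$, below $x_i$, and below $-x_j$ for every $j\ne i$. The non-zero element $-\Diamond^Ka$ lies below $-e$ and below every $-x_j$. So the $2n$ elements $(\pm x_i)\wedge-e$ are non-zero and pairwise distinct.

Call the $4n$ elements $(\pm x_i)\wedge(\pm d_i)$ *rectangles*. Since $b_i\ne0,1$, their traces are pairwise distinct products $X'\times Y'$ in which both factors are non-empty proper subsets. The complement of such a product is not a product. Thus no two rectangles are equal or complementary, and none belongs to $B\cup f(B')$.

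*Step 3: storing the $d_i$.* For each $i$, let $\neg$ exchange

$$x_i\ \text{ with }\ -(x_i\wedge-d_i),\qquad\qquad -x_i\ \text{ with }\ -(-x_i\wedge-d_i).$$

By Step 2 and the freeness of the $x_i$, the result is a partial BALFI. In it,

$$\bullet x_i=x_i\wedge d_i,\qquad\bullet(-x_i)=-x_i\wedge d_i,\qquad t_{k_i}(a)=d_i .$$

By (2), the project is fulfilled at $a$.

It remains to check admissibility. The new values of $\Diamond$ form the sequences

$$x_i\wedge-d_i\ \mapsto\ x_i\ \mapsto\ x_i\vee d_i,\qquad -x_i\wedge-d_i\ \mapsto\ -x_i\ \mapsto\ -x_i\vee d_i .$$

No rectangle is in the domain of $\neg$, so these sequences do not continue in either direction. Since $N\ge3$, no pointer is created, and (A1) persists. The only pointers that cease to be free are the $x_i$, so (A2) holds.

For (A3), the newly marked elements are the $\pm x_i$, the rectangles with factor $-d_i$, and the complements of those rectangles. None is an old cell, by (A3) and Step 2. The new cells are the rectangles with factor $d_i$. By Step 2, they are unmarked and differ from all pointers and their complements. ∎

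**Proof of Theorem 4.1.** Start from $C_0$ and the empty list of projects. Perform the following countably many tasks, in an order in which each occurs infinitely often. A task whose hypothesis fails is skipped.

- **(a)** For $x\in\mathcal A$: apply to $x$ whichever part of Lemma 4.4 is applicable.
- **(b)** For a term $\psi(p_1,\dots,p_n)$ with $n\ge1$, and $b_1,\dots,b_n\in\mathcal A\setminus\{0,1\}$: if the $b_i$ are in the current structure and $\psi(b_1,\dots,b_n)$ is defined and non-zero, add a project for $\psi$. Give it the least $n$ unused indices of $R$, and take the current structure with these $b_i$ as its witness.
- **(c)** For $j\in\mathbb N$ and $a\in\mathcal A$: if the $j$-th project exists and $a$ is marked, fulfil the project at $a$ by Lemma 4.5.

This produces an increasing sequence of admissible structures. Let $\mathcal B_R$ be its union. Task (b) succeeds infinitely often, for instance with $\psi=p_1$. So every index in $R$ is eventually assigned to a project.

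*The negation is total.* Let $x\in\mathcal B_R$. If $x$ is ever marked, task (a) for $-x$ defines $\neg x$. If at some stage $x$ is unmarked and not free, then $\neg x=-x$ is already defined.

The remaining possibility is that $x$ stays free forever. Then neither $x$ nor $-x$ is ever a pointer $\pi_k(a)$ with $k\in R$, because task (c) would eventually define $t_k(a)$. But in that case task (a) defines $\neg x$, a contradiction.

Thus $\mathcal B_R$ is a BALFI, whose inconsistent elements are those that are eventually marked. If $L=\mathbf{RCie}$, every $\bullet x$ is consistent, by (A3). So in both cases $L(\mathcal B_R)$ extends $L$. Since $\mathcal B_R$ extends $C_0$, it refutes every member of $\Phi$. In particular it refutes $\circ p$, and so it has an inconsistent element.

*Condition (U) holds.* Suppose that $\psi$ takes a non-zero value under some valuation. Substitute the corresponding constants for the variables with value $0$ or $1$. If no variable remains, the resulting term has value $1$, and (U) holds for $\psi$. Otherwise, task (b) eventually creates a project for the resulting term. Task (c) fulfils it at every inconsistent $a$. For consistent $a$, the inequality in (U) is trivial. By Proposition 2.3, $L(\mathcal B_R)$ is ideal.

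*Different sets $R$ give different logics.* We claim that, for $k\ge N$,

$$\circ\pi_k(p)\text{ is valid in }\mathcal B_R\quad\text{iff}\quad k\notin R .$$

If $a$ is consistent, then $\pi_k(a)=a$ is consistent. Now let $a$ be inconsistent. If $k\notin R$, then $\pi_k(a)$ is consistent by (A2). If $k\in R$, the project containing $k$ is fulfilled at $a$. Then $t_k(a)\ne0$, so $\pi_k(a)$ is inconsistent. This proves the claim.

The number $N$ does not depend on $R$, and there are $2^{\aleph_0}$ choices of $R$. The upper bound holds because the language is countable. ∎

**Corollary 4.6.** *Let $L$ be $\mathbf{RCbr}$ or $\mathbf{RCie}$, and let $\Gamma$ be finite. Then $\Gamma\vdash_L\varphi$ if and only if $\varphi$ follows from $\Gamma$ in every ideal self-extensional axiomatic extension of $L$.*

**Proof.** If $\Gamma\nvdash_L\varphi$, apply Theorem 4.1 to $\bigwedge\Gamma\to\varphi$. The other direction is immediate. ∎

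### 4.1 Applications and Connections

In the belief revision framework of [5], accepting $\circ\alpha$ blocks contraction by $\alpha$. An agent should be able to take this attitude without also blocking contraction by $\circ\alpha$. For this reason it matters that **RCbr** proves none of the schemas

$$\circ{\circ}\alpha,\qquad\circ\alpha\to\circ{\circ}\alpha,\qquad(\alpha\wedge\circ\alpha)\to\circ{\circ}\alpha,\qquad(\neg\alpha\wedge\circ\alpha)\to\circ{\circ}\alpha$$

[5, Corollary 4.12]. This requirement is compatible with ideality.

**Corollary 4.7.** *There are $2^{\aleph_0}$ ideal self-extensional axiomatic extensions of $\mathbf{RCbr}$ in which all four schemas fail. All but countably many of them are undecidable.*

**Proof.** Apply Theorem 4.1 to the four instances with $\alpha=p$. There are only countably many decidable sets of formulas. ∎

**Remarks 4.8.** (1) The countermodel $\mathcal B_{mod}$ to these schemas, built in [5, Section 4], does not itself determine an ideal logic. We use the notation of that paper. Its inconsistent sets form two families $\mathcal I_1$ and $\mathcal I_2$. The defining clauses show that $\mathcal I_2$ consists of the sets $\Diamond^iI$, for $i\in\mathbb Z$, and their complements, where $I=[1]_2\cap[0]_3$.

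Let $P$ be the product of the odd primes up to a sufficiently large bound. A given member of $\mathcal I_1$ separates $1$ from $1+P$, while a given Boolean combination of members of $\mathcal I_2$ does not. So the Boolean algebra generated by $\mathcal I_2$ avoids $\mathcal I_1$, and is a subalgebra of $\mathcal B_{mod}$.

The map $\Diamond^iI\mapsto(-\infty,i]$ extends to an isomorphism from this subalgebra onto the subalgebra of $\mathcal Z$ generated by the half-lines. By Lemma 3.1, the latter has logic $\mathbf H$. Hence $L(\mathcal B_{mod})\subseteq\mathbf H$, and $\circ{\circ}p$ shows that the inclusion is proper.

(2) Taking $\Diamond$ as primitive, our logics can be read as congruential modal logics. Fritz [7] proved that continuum many logics are maximal among the consistent congruential ones. Gyenis and Krawczyk [8] obtained continuum many that are also neighborhood complete. Theorem 4.1 concerns a different kind of maximality. By Lemma 2.1(1), classical logic is the only maximal consistent self-extensional axiomatic extension of **RCbr**. The ideal ones lie immediately below it among axiomatic extensions, and (M2) makes them maximal among all finitary paraconsistent logics in the signature, congruential or not.

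## 5 Conclusion

Replacement, excluded middle and double negation can all be kept in an ideal **LFI**. The half-line model of [5] supplies a concrete example, with a finite calculus and a validity problem of the same complexity as that of classical logic. The general construction shows that the ideal extensions of **RCbr** with replacement share no finite inference beyond those of **RCbr** itself, and likewise for **RCie**.

The construction of Section 4 does not provide finite axiomatizations or decision procedures. We leave open whether some finitely axiomatizable, or at least decidable, ideal self-extensional extension of **RCbr** refutes the four schemas of Section 4.1.

## References

[1] O. Arieli, A. Avron and A. Zamansky. Ideal paraconsistent logics. *Studia Logica* 99 (2011), 31–60.

[2] A. Avron and J.-Y. Béziau. Self-extensional three-valued paraconsistent logics have no implication. *Logic Journal of the IGPL* 25 (2017).

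[3] W. Carnielli, M. E. Coniglio and D. Fuenmayor. Logics of formal inconsistency enriched with replacement: an algebraic and modal account. *Review of Symbolic Logic* 15 (2022).

[4] M. E. Coniglio, F. Esteva, J. Gispert and L. Godo. Maximality in finite-valued Łukasiewicz logics defined by order filters. *Journal of Logic and Computation* 29 (2019). arXiv:1803.09815.

[5] M. E. Coniglio, M. Figallo and R. R. Testa. Paraconsistent belief revision: a replacement-enriched LFI for epistemic entrenchment. arXiv:2412.06117.

[6] M. E. Coniglio and H. F. Mallea. Self-extensional logics of formal inconsistency: decidability and limits for paraconsistency. arXiv:2608.28443.

[7] P. Fritz. Post completeness in congruential modal logics. In *Advances in Modal Logic*, vol. 11, College Publications, 2016.

[8] Z. Gyenis and K. Krawczyk. Uncountably many maximally consistent neighborhood complete congruential modal logics. arXiv:2609.04508.
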